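\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\A}{\mathbf{A}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Sharp bounds on the lower Lipschitz constants\\ of ReLU and saturating layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

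\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how stably a neural network layer can be inverted, given only how stably it can be inverted locally. Let $\kappa$ be the layer's lower Lipschitz constant and let $\mu$ be the least singular value of its Jacobians. Freeman and Haider proved $\kappa\ge\mu/2$ for ReLU layers, and $\kappa\ge\min\{\mu/2,\lambda\}$ for layers on the unit ball which clip at level $\lambda$. This left open the best constant for the ReLU, and whether clipping admits any bound of the form $\kappa\ge\mu/K$. We settle both questions. For the ReLU, the sharp bound is $\kappa\ge\mu/\sqrt2$. For clipping there is no such $K$: as $\mu/\lambda\to\infty$, the least possible value of $\kappa^2/(\lambda\mu)$ for a layer without bias tends to $\min_u\artanh(u)/u^2=1.716\ldots$. We also give an exact formula for the best constant of every monotone piecewise smooth activation, and show that it is finite exactly when the slope of the activation satisfies a reverse H\"older inequality. Our approach adapts the decomposition along line segments that Avant and Morgansen used for upper bounds.
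\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\subsection{Introduction}

Many uses of neural networks require the input of a layer to be recoverable from its output. Examples include injective generative models, learned priors for inverse problems, and invertible architectures \cite{Puthawala,Behrmann}. Injectivity is not enough in these settings, because the inverse may greatly amplify small errors. The amplification is governed by the lower Lipschitz constant $\kappa$, which is the least ratio of output distance to input distance.

The constant $\kappa$ involves pairs of inputs which may be far apart. A simpler quantity is the least singular value $\mu$ of the layer's Jacobians, which involves one activation pattern at a time. For upper Lipschitz constants on a convex domain, the analogous global and local quantities are equal. For lower constants they are not, since a layer can bend a line segment and bring its endpoints together without shortening it. The problem we consider is how much smaller than $\mu$ the constant $\kappa$ can be.

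The best existing bounds use one activation pattern, taken at the midpoint of the two inputs. In this paper, we use all of the patterns met between the two inputs. With the right weights, this gives bounds which cannot be improved.

\subsection{Related work}

Bruna, Szlam, and LeCun \cite{Bruna} related the stability of a ReLU layer to the lower frame bounds of its active rows, that is, to $\mu$. The work of \cite{Puthawala} characterizes injective ReLU layers, and proves $\kappa\ge\mu/\sqrt{2m}$ for layers with $m$ neurons and no bias. The work of \cite{Haider} asks whether biases can be allowed and the dependence on $m$ removed. Freeman and Haider \cite{Freeman} answered this by proving $\kappa\ge\mu/2$. Together with a simple known example, their result places the best constant $K$ in $\kappa\ge\mu/K$ between $\sqrt2$ and $2$. The number $\sqrt2$ also appears in \cite{Xia}, as the least possible ratio of the upper to the lower Lipschitz constant of a ReLU layer. That result limits how well conditioned a layer can be, and does not give a lower bound on $\kappa$ for a given layer.

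Recovery from clipped measurements, which is the inversion of a hard-tanh layer, has been studied for random matrices in \cite{Laska,Foucart,Abdalla} and for general frames in \cite{Alharbi}. The best general bound we know of is again from \cite{Freeman}, and is $\kappa\ge\min\{\mu/2,\lambda\}$ on the unit ball. It matches the upper bound $\kappa\le\mu$ up to a constant when $\mu/\lambda$ is bounded, but it stops improving when $\mu$ exceeds $2\lambda$. Two questions therefore remain after \cite{Freeman}:
\begin{enumerate}
\item What is the best constant $K$ for ReLU layers?
\item Is there a constant $K$, independent of the layer and of $\lambda$, for clipping layers?
\end{enumerate}

Our method comes from Avant and Morgansen \cite{Avant}, who studied upper bounds on local Lipschitz constants. They write the change of an affine-ReLU function along a segment as a weighted sum over activation patterns. They first bound this sum with a single pattern, and then improve the bound by using the monotonicity of the patterns over nested regions. We make the corresponding improvement for lower bounds, which \cite{Avant} does not consider. The weights that we use, the truncation that handles saturation, and the matching constructions for saturating and general activations are new to our knowledge.

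\subsection{Contributions}

We show that the answer to the first question is $\sqrt2$ and that the answer to the second is no. Both lower bounds come from one inequality (Theorem \ref{thm:main}), which for clipping replaces $\min\{\mu/2,\lambda\}$ by a bound of order $\min\{\mu,\sqrt{\lambda\mu}\}$. We show that this order is correct, and find the exact asymptotic constant for layers without bias (Theorem \ref{thm:nobias}). We then determine the best constant for every monotone piecewise smooth activation (Theorem \ref{thm:general}). None of our bounds depends on the width or the input dimension.

\subsection{Notation}

Vectors and matrices are written in bold, and $\norm{\cdot}$ is the Euclidean norm. We write $s_{\min}(\mathbf M)=\min_{\norm{\vv}=1}\norm{\mathbf M\vv}$. For an interval $J$, we let $|J|$ denote its length, $3J$ the concentric interval of three times the length, and $\langle g\rangle_J$ the average of $g$ over $J$. For $0<w\le\infty$, the Huber function is
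\[
H_w(\ell)=\begin{cases}\ell^2/2, & 0\le\ell\le w,\\ w\ell-w^2/2, & \ell>w.\end{cases}
\]
Note that $H_w(\ell)\ge\frac12\min\{\ell^2,w\ell\}$, and that $H_w(\ell)/\ell^2$ is nonincreasing in $\ell$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Activations \& layers}

\subsection{Activation functions}

An \emph{activation} is a continuous, nondecreasing, nonconstant function $\sigma:\mathbb R\to\mathbb R$ which is piecewise $C^1$. This means that it has a locally finite set of \emph{kinks}, and is $C^1$ on the closure of each interval between them. At a kink, we define $\sigma'$ to be the smaller of the two one-sided derivatives, so that $\sigma'$ is lower semicontinuous. Our main examples are
\[
\relu(z)=\max\{0,z\},\qquad \clip_\lambda(z)=\max\{-\lambda,\min\{z,\lambda\}\}.
\]

\subsection{Layers}

A \emph{layer} is a function $\f(\x)=\sigma(\A\x+\vb)$, where $\sigma$ acts elementwise. Its domain $\X\subseteq\mathbb R^n$ is a convex set with nonempty interior. We denote the rows of $\A$ by $\va_1^T,\dots,\va_m^T$, and discard any zero rows since they play no role.

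We call $\x\in\X$ \emph{generic} if no entry of $\A\x+\vb$ is a kink. Generic points are dense in $\X$, and the Jacobian at such a point is
\[
\R_{\x}\A,\qquad\text{where}\quad \R_{\x}=\diag\big(\sigma'(\A\x+\vb)\big).
\]
For the ReLU and for clipping, $\R_{\x}$ is a matrix of zeros and ones which selects the active neurons.

\subsection{Layers along a segment}\label{sec:segment}

Consider a generic point $\x$ and another point $\y\in\X$. We define
\[
\ell=\norm{\y-\x},\qquad \vv=(\y-\x)/\ell,\qquad \p(t)=\x+t\vv,\qquad D=\norm{\f(\y)-\f(\x)}.
\]
The point $\p(t)$ is generic for all but finitely many $t\in[0,\ell]$, and
\begin{equation}\label{eq:segment}
\f(\y)-\f(\x)=\int_0^\ell \R_{\p(t)}\A\vv\,dt .
\end{equation}
For the ReLU, this is the sum over linear regions used in \cite{Avant}. We define the \emph{speed} and the \emph{change} of neuron $i$ as
\[
h_i(t)=|\va_i^T\vv|\,\sigma'\big(\va_i^T\p(t)+b_i\big),\qquad d_i=|f_i(\y)-f_i(\x)| .
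\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Lipschitz constants}

\subsection{Global and local constants}

The global and local lower Lipschitz constants of a layer are
\[
\kappa=\inf_{\x\ne\y\in\X}\frac{\norm{\f(\y)-\f(\x)}}{\norm{\y-\x}},\qquad
\mu=\inf_{\x\in\X\text{ generic}}s_{\min}(\R_{\x}\A).
\]
Differentiating at interior generic points shows that $\kappa\le\mu$. We will assume throughout that $\mu>0$.

For clipping, any neuron which is active at generic points arbitrarily close to $\x$ satisfies $|\va_i^T\x+b_i|\le\lambda$. Therefore $\mu^2$ is the largest number for which
\begin{equation}\label{eq:frame}
\sum_{i:\ |\va_i^T\x+b_i|\le\lambda}\va_i\va_i^T\succeq\mu^2\I\qquad\text{for every }\x\in\X .
\end{equation}
The same holds for the ReLU with the condition $\va_i^T\x+b_i\ge0$. So $\mu^2$ is the least lower frame bound of the active rows, which is the quantity used in \cite{Freeman}.

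All of our lower bounds build on the following observation.

\begin{lem}\label{lem:basic}
Consider a layer and a segment as in Section \ref{sec:segment}. We have $d_i=\int_0^\ell h_i$ and $D^2=\sum_i d_i^2$. Furthermore, $\sum_i h_i(t)^2\ge\mu^2$ for all but finitely many $t$.
\end{lem}
\begin{proof}
Since $\sigma'\ge0$, no entry of the integrand in \eqref{eq:segment} changes sign, which gives the formula for $d_i$. At a generic point we have $\sum_ih_i(t)^2=\norm{\R_{\p(t)}\A\vv}^2\ge\mu^2$.
\end{proof}

We can view this as a covering problem. The functions $h_i^2$ must together cover $[0,\ell]$ to height $\mu^2$, neuron $i$ costs $(\int h_i)^2$, and $D^2$ is the total cost.

\subsection{Midpoint bounds}

For comparison, we state the previous bounds in our notation.

\begin{prp}[\cite{Freeman}]\label{prp:midpoint}
A ReLU layer on $\mathbb R^n$ satisfies $\kappa\ge\mu/2$. A $\clip_\lambda$ layer without bias on the unit ball satisfies $\kappa\ge\min\{\mu/2,\lambda\}$.
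\end{prp}

These bounds use the covering condition only at the midpoint. A ReLU which is active there is active on at least half of the segment. A clipped neuron has the same property unless it passes through its entire range, in which case $D\ge2\lambda$. To do better, we have to account for neurons which are inactive at the midpoint, and count how many neurons pass through their entire range.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Nested segments}

\subsection{Weights for a single neuron}

A ReLU which is active at time $t$ is active on all of $[0,t]$ or on all of $[t,\ell]$. So the ReLUs form two nested families, one growing from each endpoint, and a point is more expensive to cover the farther it is from the endpoints. The next lemma makes this precise. We call a function on an interval \emph{valley-shaped} if it is nonincreasing up to some point and nondecreasing afterwards. This includes monotone functions. Here and below, we ignore values at finitely many points.

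\begin{lem}\label{lem:nested}
Consider a bounded measurable function $h\ge0$ on $[0,\ell]$ which either is valley-shaped or satisfies $\sup h\le\sqrt2\inf h$. We have
\[
\int_0^\ell 2\min\{t,\ell-t\}\,h(t)^2\,dt\le\Big(\int_0^\ell h\Big)^2 .
\]
\end{lem}
\begin{proof}
Suppose $h$ is nonincreasing on $[0,s]$ and nondecreasing on $[s,\ell]$. Integrating over the nested segments $[0,t]$ gives
\[
\Big(\int_0^sh\Big)^2=2\int_0^s h(t)\int_0^th(t')\,dt'\,dt\ge\int_0^s2t\,h(t)^2\,dt .
\]
Similarly, $(\int_s^\ell h)^2\ge\int_s^\ell2(\ell-t)h(t)^2\,dt$. The two left sides sum to at most $(\int_0^\ell h)^2$, which proves the first case. In the second case, the integral in the statement is at most $\frac{\ell^2}{2}(\sup h)^2\le\ell^2(\inf h)^2\le(\int_0^\ell h)^2$.
\end{proof}

\subsection{Regular activations}\label{sec:regular}

A saturating neuron can be active only in the middle of the segment, so Lemma \ref{lem:nested} need not apply to it. However, such a neuron must change by a definite amount. For $0<\theta\le\infty$, we call $\sigma$ \emph{$\theta$-regular} if, on every compact interval over which $\sigma$ increases by less than $\theta$, the slope $\sigma'$ satisfies one of the two conditions of Lemma \ref{lem:nested}.

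Convex activations are $\infty$-regular, and so is soft thresholding. The function $\clip_\lambda$ is $2\lambda$-regular, since its slope is monotone on any interval which does not contain $[-\lambda,\lambda]$. The function $\tanh$ is $\frac12$-regular. Its slope is monotone on intervals which do not contain $0$, and on an interval which contains $0$ and has increase below $\frac12$, the slope $1-\tanh^2$ lies in $[\frac34,1]$. By rescaling, the logistic sigmoid is $\frac14$-regular.

\begin{lem}\label{lem:neuron}
Consider a layer with a $\theta$-regular activation and a segment as in Section \ref{sec:segment}. Let $\rho(t)=\min\{2t,\ 2(\ell-t),\ \theta/\mu\}$. Every neuron satisfies
\[
\int_0^\ell\rho(t)\min\{h_i(t)^2,\mu^2\}\,dt\le d_i^2 .
\]
\end{lem}
\begin{proof}
If $d_i<\theta$, then Lemma \ref{lem:nested} applies to $h_i$ and gives the result. If $d_i\ge\theta$, we use $\rho\le\theta/\mu$ and $\min\{h_i^2,\mu^2\}\le\mu h_i$. The integral is then at most $\theta d_i\le d_i^2$.
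\end{proof}

Note that the truncation at $\mu^2$ is needed. A steep clipped neuron has an arbitrarily large value of $\int h_i^2$ at a fixed cost, but height beyond $\mu^2$ does not help it cover the segment.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower bounds}

\subsection{Bounds for ReLU and saturating layers}

We can now prove our first main result.

\begin{thm}\label{thm:main}
Consider a layer with a $\theta$-regular activation and any bias. For all $\x,\y\in\X$,
\[
\norm{\f(\y)-\f(\x)}^2\ge\mu^2\,H_{\theta/\mu}\big(\norm{\y-\x}\big).
\]
In particular, every ReLU layer satisfies $\kappa\ge\mu/\sqrt2$, and every $\clip_\lambda$ layer on the unit ball satisfies
\begin{equation}\label{eq:ball}
\kappa^2\ge\begin{cases}\mu^2/2, & \mu\le\lambda,\\ \lambda\mu-\lambda^2/2, & \mu>\lambda.\end{cases}
\end{equation}
\end{thm}
\begin{proof}
By continuity, we can assume that $\x$ is generic and $\y\neq\x$. By Lemma \ref{lem:basic}, for almost every $t$ we have
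\[
\sum_i\min\{h_i(t)^2,\mu^2\}\ge\min\Big\{\sum_ih_i(t)^2,\ \mu^2\Big\}=\mu^2 .
\]
Summing Lemma \ref{lem:neuron} over the neurons gives $D^2\ge\mu^2\int_0^\ell\rho=\mu^2H_{\theta/\mu}(\ell)$. For the ReLU we take $\theta=\infty$. For clipping we take $\theta=2\lambda$ and use $\ell\le2$, which gives $\kappa^2\ge\mu^2H_{2\lambda/\mu}(2)/4$. This is \eqref{eq:ball}.
\end{proof}

Both bounds are strictly larger than those of Proposition \ref{prp:midpoint}, for all values of $\mu$ and $\lambda$.

The ReLU bound is attained by the known example (see \cite{Freeman})
\begin{equation}\label{eq:fold}
\f(\x)=\big(\relu(\x),\ \relu(-\x)\big),
\end{equation}
which has $\mu=1$ and $\norm{\f(\x)-\f(-\x)}=\sqrt2\norm{\x}$. So the best constant for the ReLU is $\sqrt2$, which answers the first question.

The linear branch of the Huber function is also attained. Let $w=2\lambda/\mu$, let $k\ge1$ be an integer, and consider the neurons $\clip_\lambda(\mu(x-jw))$, $j=0,\dots,k$, on $\X=[0,kw]$. Exactly one is active at each generic point, so the local constant is $\mu$. Between the endpoints, two neurons change by $\lambda$ and the others by $2\lambda$. Therefore $D^2=(4k-2)\lambda^2=\mu^2H_w(kw)$.

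\subsection{Clipping without bias}

The last example uses biases, while the second question concerns layers $\clip_\lambda(\A\x)$ on the unit ball. These layers are more constrained, because a neuron which is active at a point is active along the whole segment from that point to the origin. We will see that this changes the constant in \eqref{eq:ball} but not its order. We define
\[
c_0=\min_{0<u<1}\frac{\artanh u}{u^2}=1.716\ldots
\]

\begin{thm}\label{thm:nobias}
Consider $\clip_\lambda$ layers without bias on the unit ball of $\mathbb R^n$, for any $n\ge2$ and $\lambda>0$.
\begin{enumerate}
\item[(a)] Every such layer satisfies $\kappa^2\ge\big(1-C(\lambda/\mu)^{1/4}\big)\,c_0\lambda\mu$, where $C$ is an absolute constant.
\item[(b)] For every $c>c_0$, there are such layers with $\mu/\lambda$ arbitrarily large and $\kappa^2\le c\lambda\mu$.
\end{enumerate}
\end{thm}

The proof is given in Appendix \ref{app:nobias}. The layers in (b) are injective and have $\kappa/\mu\le\sqrt{c\lambda/\mu}\to0$, so the answer to the second question is no. Their rows have different lengths, but normalizing the rows does not change the answer.

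\begin{prp}\label{prp:unit}
For every $0<\lambda\le\frac12$, there is a $\clip_\lambda$ layer without bias on the unit ball of $\mathbb R^3$ whose rows are unit vectors, and which has $\mu\ge\frac13$ and $\kappa^2\le11\lambda$.
\end{prp}

The proof is given in Appendix \ref{app:unit}.

\subsection{Bounds for arbitrary activations}

We have seen that $\mu/\kappa$ is bounded for the ReLU and unbounded for clipping. We now determine what happens for every activation. Let $K(\sigma)\in[1,\infty]$ be the supremum of $\mu/\kappa$ over all layers with activation $\sigma$, of all sizes and on all convex domains. For $a,b\in\mathbb R$ with $\sigma(a)\ne\sigma(b)$, we define the \emph{profile}
\[
g_{a,b}(t)=\frac{(b-a)\,\sigma'\big(a+t(b-a)\big)}{\sigma(b)-\sigma(a)},\qquad 0\le t\le1 .
\]
This is the speed of a neuron whose pre-activation moves from $a$ to $b$, normalized to have integral one. The next result shows that weighting the segment, as we did above, always gives the best constant.

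\begin{thm}\label{thm:general}
Consider any activation $\sigma$. With the infimum taken over probability densities $\rho$ on $[0,1]$, we have
\begin{equation}\label{eq:game}
K(\sigma)^2=\inf_\rho\ \sup_{a,b}\ \int_0^1\rho(t)\,g_{a,b}(t)^2\,dt .
\end{equation}
Furthermore, let $C(\sigma)\le\infty$ be the least constant such that
\begin{equation}\label{eq:rh}
\big\langle(\sigma')^2\big\rangle_J^{1/2}\le C(\sigma)\,\langle\sigma'\rangle_{3J}\qquad\text{for every bounded interval }J.
\end{equation}
Then $C(\sigma)/\sqrt{18}\le K(\sigma)\le C(\sigma)$.
\end{thm}

The proof is given in Appendix \ref{app:general}. Condition \eqref{eq:rh} is known in analysis as a weak reverse H\"older inequality. It fails for every bounded activation: for $J=[-r,r]$ and $r$ large, the left side is at least of order $r^{-1/2}$, while $\langle\sigma'\rangle_{3J}$ is of order $r^{-1}$.

\subsection{Bounds for multiple layers}

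Consider $L$ layers with local constants $\mu_1,\dots,\mu_L$, where the domain of each contains the image of the previous one. Theorem \ref{thm:main} converts a lower bound on the distance entering a layer into a lower bound on the distance leaving it, so we can apply it repeatedly. For ReLU layers, the composition satisfies
\begin{equation}\label{eq:deep}
\kappa\ge2^{-L/2}\mu_1\cdots\mu_L ,
\end{equation}
which improves on Proposition \ref{prp:midpoint} by a factor of $2^{L/2}$. This is sharp for every $L$. Starting with any two points, we can let each layer be \eqref{eq:fold}, translated to be centered at the midpoint of the two current images. Each layer then has $\mu_l=1$ and divides the distance by exactly $\sqrt2$.

Note that the product in \eqref{eq:deep} cannot be replaced by the local constant of the whole network. Up to a translation, two injective ReLU layers compute $x\mapsto(|x|,\epsilon x)$ on $[-1,1]$. The Jacobian of this map has norm at least one, while $\kappa=\epsilon$.

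%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}

\subsection{Common activations}

Table \ref{tab:constants} shows the exact constants of several activations. We derive them in Appendix \ref{app:table}.

\begin{table}[ht]
\centering
\caption{The best constant in $\kappa\ge\mu/K(\sigma)$, and a value of $\theta$ for Theorem \ref{thm:main}.}
\label{tab:constants}
\begin{tabular}{lcc}
\toprule
\textit{activation} & $K(\sigma)$ & $\theta$\\
\midrule
squared ReLU, exponential & $1$ & $\infty$\\
leaky ReLU with slope $0\le\alpha<1$ & $\sqrt{2(1+\alpha^2)}/(1+\alpha)$ & $\infty$\\
ReLU, softplus, ELU, soft thresholding & $\sqrt2$ & $\infty$\\
clipping at level $\lambda$ & $\infty$ & $2\lambda$\\
$\tanh$ & $\infty$ & $1/2$\\
logistic sigmoid & $\infty$ & $1/4$\\
\bottomrule
\end{tabular}
\end{table}

Our assumption of monotonicity cannot be dropped. GELU and SiLU each have a single critical point $z_0$, and there are $a<z_0<b$ with $\sigma(a)=\sigma(b)$ and $z_0\ne(a+b)/2$. The two neurons $\sigma(a+t(b-a))$ and $\sigma(b-t(b-a))$ are never critical at the same time. On $[0,1]$, they form a layer with $\mu>0$ which takes the same value at both endpoints.

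\subsection{Recovery from noisy outputs}

Suppose we observe $\f(\x)$ with an error of norm at most $\eta$, and let $\hat\x\in\X$ be any point whose output is within $\eta$ of the observation. Then $\norm{\f(\hat\x)-\f(\x)}\le2\eta$, and Theorem \ref{thm:main} gives
\[
\norm{\hat\x-\x}\le\frac1\mu\max\Big\{2\sqrt2\,\eta,\ \frac{8\eta^2}{\theta}\Big\}.
\]
For clipping on the unit ball, Proposition \ref{prp:midpoint} gives no information once $\eta\ge\lambda$, however large $\mu$ is. Our bound remains informative until $\eta$ is of order $\sqrt{\lambda\mu}$. This range is the best possible, since the layers in the proof of Theorem \ref{thm:nobias}(b) have two inputs at constant distance whose outputs are $O(\sqrt{\lambda\mu})$ apart.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

We have determined the loss in passing from local to global stability of a layer. It is a factor of $\sqrt2$ for the ReLU. For clipping on the unit ball, it is of order $\sqrt{\mu/\lambda}$ when $\mu/\lambda$ is large. For a general activation, the best constant is the value of the one-dimensional problem \eqref{eq:game}.

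Our results concern the existence of a stable inverse, and do not provide an efficient algorithm. Even deciding whether a ReLU layer is injective is coNP-complete \cite{Froese}. A natural next question is whether a layer which is known to be injective can be inverted in polynomial time with error $O(\eta/\mu)$.

\section{Broader Impact}

This is a theoretical paper, and it uses no data. Its bounds may help in designing invertible models and in recovering signals from saturated sensors. They also describe when a layer's output reveals its input, which matters when intermediate representations of private data are shared.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:nobias}}\label{app:nobias}

\begin{proof}[Proof of (a)]
Let $\delta=(2\lambda/\mu)^{1/4}$. By taking $C$ large enough, we can assume $\delta\le1/16$, which implies $\mu\ge4\lambda$. Consider a segment as in Section \ref{sec:segment}. By continuity, and since $n\ge2$, we can assume that it avoids the origin. We have to show that $D^2\ge(1-O(\delta))c_0\lambda\mu\ell^2$.

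Note that $c_0<2$, as can be seen by taking $u=0.8$. If $\ell\le\frac12$, then Theorem \ref{thm:main} gives
\[
D^2\ge\min\{\mu^2\ell^2/2,\ \lambda\mu\ell\}\ge2\lambda\mu\ell^2 .
\]
If $D^2\ge8\lambda\mu$, then $D^2\ge2\lambda\mu\ell^2$ because $\ell\le2$. So we can assume that $\ell>\frac12$ and $D^2<8\lambda\mu$.

\medskip\noindent\emph{Covering on the sphere.}
Let $r(t)=\norm{\p(t)}\in(0,1]$ and $T=[2\delta,\ell-2\delta]$. Let $s_i=|\va_i^T\vv|$, and ignore the neurons with $s_i=0$. For the others, we can write $|\va_i^T\p(t)|=s_i|t-t_i|$ for some $t_i\in\mathbb R$. We define
\[
\omega_i=\lambda/s_i,\qquad J_i=[t_i-\omega_i,\ t_i+\omega_i],\qquad E_i=\{t\in T:\ |t-t_i|\le\omega_ir(t)\}\subseteq J_i .
\]
Then $d_i=s_i\,|J_i\cap[0,\ell]|$. Applying \eqref{eq:frame} at the unit vector $\p(t)/r(t)$, in the direction $\vv$, gives
\begin{equation}\label{eq:sphere}
\sum_{i:\ t\in E_i}s_i^2\ge\mu^2\qquad\text{for all }t\in T.
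\end{equation}
We call a neuron with $E_i\neq\emptyset$ \emph{shallow} if $\omega_i>\delta$, and \emph{steep} otherwise.

\medskip\noindent\emph{Shallow neurons.}
For a shallow neuron, $J_i$ is longer than $2\delta$ and meets $T$, so $|J_i\cap[0,\ell]|\ge2\delta$. Therefore
\[
\sum_{i\text{ shallow}}s_i^2\le\frac{D^2}{4\delta^2}\le\frac{2\lambda\mu}{\delta^2}=\delta^2\mu^2 .
\]
Subtracting this from \eqref{eq:sphere}, and using that the $1$-norm is at least the $2$-norm, we have
\begin{equation}\label{eq:steep}
\sum_{i\text{ steep}:\ t\in E_i}s_i\ge\mu\sqrt{1-\delta^2}\qquad\text{for all }t\in T.
\end{equation}

\medskip\noindent\emph{Steep neurons.}
For a steep neuron, $J_i\subseteq[0,\ell]$, so $d_i=2\lambda$. If there are $N$ steep neurons, then $D^2\ge4\lambda^2N$. Since $r$ is $1$-Lipschitz, every $t\in E_i$ satisfies $|r(t)-r(t_i)|\le\delta r(t)$, and so
\[
\frac{r(t_i)}{1+\delta}\le r(t)\le\frac{r(t_i)}{1-\delta}.
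\]
It follows that $E_i$ has measure at most $2\omega_ir(t_i)/(1-\delta)$, and that
\[
s_i\int_{E_i}\frac{dt}{r(t)}\le2\lambda\,\frac{1+\delta}{1-\delta}.
\]
Integrating \eqref{eq:steep} against $dt/r(t)$ now gives a lower bound on $N$, and hence
\begin{equation}\label{eq:count}
D^2\ge4\lambda^2N\ge(1-O(\delta))\,2\lambda\mu\int_T\frac{dt}{r(t)} .
\end{equation}

\medskip\noindent\emph{The integral.}
Let $u=|T|/2=(\ell-4\delta)/2\in(0,1)$ and $\tau=t-\ell/2$. The function $r^2-\tau^2$ is affine in $\tau$, and is at most $1-u^2$ at $\tau=\pm u$. So $r^2\le1-u^2+\tau^2$ on $T$, and
\[
\int_T\frac{dt}{r(t)}\ge\int_{-u}^u\frac{d\tau}{\sqrt{1-u^2+\tau^2}}=2\artanh u\ge2c_0u^2 .
\]
Substituting into \eqref{eq:count} gives $D^2\ge(1-O(\delta))c_0\lambda\mu(\ell-4\delta)^2$. Since $\ell>\frac12$, we have $\ell-4\delta\ge(1-8\delta)\ell$, which completes the proof.
\end{proof}

For the constructions, we will use two inputs which differ only in their first coordinate. Rows whose first entry is zero do not distinguish these inputs, so they can be added at no cost. The following lemma describes their effect on $\mu$.

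\begin{lem}\label{lem:complete}
Consider a positive semidefinite matrix $\G$, and let $\mathbf P=\diag(0,1,\dots,1)$. As $M\to\infty$, the least eigenvalue of $\G+M\mathbf P$ tends to $G_{11}$.
\end{lem}
\begin{proof}
Testing with the first basis vector shows that the eigenvalue is at most $G_{11}$. A corresponding unit eigenvector $\vv$ therefore satisfies $M\norm{\mathbf P\vv}^2\le G_{11}$. So $\mathbf P\vv\to\mathbf 0$, and the eigenvalue is at least $\vv^T\G\vv\to G_{11}$.
\end{proof}

\begin{proof}[Proof of (b)]
We write vectors by their first two coordinates when the others are zero. Let $\q(\psi)=(\sin\psi,\cos\psi)$. Fix $0<\psi_0<\psi_1<\pi/2$ and $0<\epsilon<1$, and let $s$ be large. The two inputs are $\q(\pm\psi_0)$, which are at distance $2\sin\psi_0$. We use three groups of rows.

\medskip\noindent\emph{First group.}
These rows have the form $\va(\psi)=(s,-s\tan\psi)$, so that
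\[
\va(\psi)^T\q(\psi')=\frac{s\,\sin(\psi'-\psi)}{\cos\psi}.
\]
Let $Y(\psi)=\artanh(\sin\psi)$, which has derivative $1/\cos\psi$. We can choose
\[
N\le\frac{s\,Y(\psi_1)}{(1-\epsilon)\lambda}+1
\]
angles in $[-\psi_1,\psi_1]$ such that every $\psi'$ in this interval has a chosen angle $\psi$ with $|Y(\psi')-Y(\psi)|\le(1-\epsilon)\lambda/s$. By the mean value theorem, $|\psi'-\psi|\le(1-\epsilon)(\lambda/s)\cos\xi$ for some $\xi$ within $\lambda/s$ of $\psi$. For large $s$, this is at most $(\lambda/s)\cos\psi$, uniformly in $\psi$. Hence $|\va(\psi)^T\q(\psi')|\le\lambda$.

\medskip\noindent\emph{Second group.}
For each $\psi'$ with $\psi_1\le|\psi'|\le\pi/2$, we will find a row which has a nonzero first entry, is strictly unsaturated at $\q(\psi')$, and is saturated with the same sign at both inputs.

If $|\psi'|<\pi/2$, we take a large multiple of $(\cos\psi',-\sin\psi')$. This vector is orthogonal to $\q(\psi')$, and its inner products with the inputs are $\sin(\pm\psi_0-\psi')$, which are nonzero and have the same sign. If $|\psi'|=\pi/2$, we take $(\lambda/2,B)$ with $B$ large.

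By compactness, finitely many of these rows suffice for all such $\psi'$. We repeat each of them until the squares of its first entries sum to at least $s^2$.

\medskip\noindent\emph{Third group.}
The first two coordinates of any point in the ball have the form $\beta\q(\psi')$ with $|\beta|\le1$ and $|\psi'|\le\pi/2$. A row of the first two groups which is unsaturated at $\q(\psi')$ is also unsaturated at this point. So, at every generic point, the active rows of these groups have a matrix $\G=\sum\va_i\va_i^T$ with $G_{11}\ge s^2$. Only finitely many matrices $\G$ occur.

We now add $M$ copies of $\lambda\mathbf e_j$ for each standard basis vector $\mathbf e_j$ with $j\ge2$. These rows are active at every generic point of the ball, and they add $M\lambda^2\mathbf P$ to $\G$. By Lemma \ref{lem:complete}, the resulting layer has $\mu\ge(1-\epsilon)s$ when $M$ is large.

\medskip
Only the first group distinguishes the two inputs, and each of its neurons changes by at most $2\lambda$. Therefore $\kappa^2\le\lambda^2N/\sin^2\psi_0$, and as $s\to\infty$ we have $\mu/\lambda\to\infty$ and
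\[
\frac{\kappa^2}{\lambda\mu}\le\frac{\artanh(\sin\psi_1)}{(1-\epsilon)^2\sin^2\psi_0}+o(1).
\]
We let $\sin\psi_0$ be a minimizer in the definition of $c_0$. Taking $\psi_1-\psi_0$ and $\epsilon$ small makes the right side less than $c$ for all large $s$.
\end{proof}

\subsection{Proof of Proposition \ref{prp:unit}}\label{app:unit}

\begin{proof}
We keep the notation $\q(\psi)$, and use the inputs $\q(\pm\pi/6)$, which are at distance one. We take the rows $(\cos\psi,-\sin\psi,0)$ for all $\psi\in\lambda\mathbb Z$ with $|\psi|<\pi/2$. Those with $|\psi|\le\pi/3$ are used once, and the others are used $\lceil1/\cos^2\psi\rceil$ times. Every $\psi'\in[-\pi/2,\pi/2]$ is within $\lambda$ of one of these angles. So, as in the previous proof, the active rows at every generic point give $G_{11}\ge\frac14$.

Next, we add $M$ copies of $(0,\cos\phi,\sin\phi)$ for all $\phi\in\frac\lambda2\mathbb Z\cap[0,2\pi]$. For any point in the ball, some angle in $[0,\pi]$ gives a direction orthogonal to its last two coordinates. Two consecutive values of $\phi$ lie within $\lambda/2$ of this angle, and both of these rows are active. Their copies add at least $M(1-\cos(\lambda/2))\mathbf P$ to $\G$. By Lemma \ref{lem:complete}, we have $\mu\ge\frac13$ for large $M$.

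The added rows have equal outputs at the two inputs. So do the rows with $|\psi|>\pi/3$, because the numbers $\sin(\pm\pi/6-\psi)$ then have the same sign and magnitude at least $\frac12\ge\lambda$. At most $2\pi/(3\lambda)+1$ rows remain, so
\[
\kappa^2\le4\lambda^2\Big(\frac{2\pi}{3\lambda}+1\Big)\le11\lambda .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

We will use the following form of the minimax theorem \cite{Fan}. Let $\mathcal P$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal F$ be a convex set. If a real function on $\mathcal P\times\mathcal F$ is affine in each argument and lower semicontinuous in the first, then $\min_{\mathcal P}\sup_{\mathcal F}=\sup_{\mathcal F}\min_{\mathcal P}$.

\begin{proof}
For a density $\rho$, let $Q(\rho)=\sup_{a,b}\int\rho\,g_{a,b}^2$, and let $Q=\inf_\rho Q(\rho)$. Let $\mathcal F$ be the set of finite convex combinations of the functions $g_{a,b}^2$. These functions are bounded and lower semicontinuous, so they attain their minima. We define
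\[
V=\sup_{F\in\mathcal F}\ \min_{0\le t\le1}F(t),
\]
and will show that $K(\sigma)^2\le Q\le V\le K(\sigma)^2$.

\medskip\noindent\emph{Step 1: $K(\sigma)^2\le Q$.}
Consider a density with $Q(\rho)<\infty$, and a segment as in Section \ref{sec:segment}. If $d_i>0$, then $t\mapsto\ell h_i(\ell t)/d_i$ is a profile. If $d_i=0$, then $h_i=0$ almost everywhere. In both cases,
\[
\ell^2\int_0^1\rho(t)\,h_i(\ell t)^2\,dt\le Q(\rho)\,d_i^2 .
\]
Summing over $i$ and using Lemma \ref{lem:basic} gives $\ell^2\mu^2\le Q(\rho)D^2$. This extends to all pairs of points by continuity.

\medskip\noindent\emph{Step 2: $V\le K(\sigma)^2$.}
Consider $F=\sum_j\beta_jg_{a_j,b_j}^2\in\mathcal F$ with $\min F>0$. On $\X=[0,1]$, we form a layer with
\[
\Big\lceil N\beta_j\big/\big(\sigma(b_j)-\sigma(a_j)\big)^2\Big\rceil
\]
copies of the neuron $t\mapsto\sigma(a_j+t(b_j-a_j))$ for each $j$. This layer has $\mu^2\ge N\min F$ and $\kappa^2\le\norm{\f(1)-\f(0)}^2=N+O(1)$. Letting $N\to\infty$ gives $K(\sigma)^2\ge\min F$.

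\medskip\noindent\emph{Step 3: $Q\le V$.}
We can assume $V<\infty$. We apply the minimax theorem to $\int F\,d\nu$, where $\nu$ ranges over the probability measures on $[0,1]$ with the weak topology. This gives a measure $\nu$ with $\int g_{a,b}^2\,d\nu\le V$ for every profile.

To obtain a density, let $0<\epsilon<1$, let $T$ have law $\nu$, and let $S$ be independent and uniform on $[0,\epsilon]$. Then $S+(1-\epsilon)T$ has a density $\rho$ on $[0,1]$. Fix a profile $g_{a,b}$ and a value $S=s$, and let
\[
a'=a+s(b-a),\qquad b'=a'+(1-\epsilon)(b-a).
\]
If $\sigma(a')=\sigma(b')$, then $g_{a,b}(s+(1-\epsilon)t)=0$ for all $t\in[0,1]$. This includes the endpoints, by our convention at kinks. Otherwise, since $\sigma$ is monotone,
\[
g_{a,b}\big(s+(1-\epsilon)t\big)=\frac{\sigma(b')-\sigma(a')}{\sigma(b)-\sigma(a)}\cdot\frac{g_{a',b'}(t)}{1-\epsilon}\le\frac{g_{a',b'}(t)}{1-\epsilon}.
\]
Squaring and averaging over $T$ and $S$ gives $Q(\rho)\le V/(1-\epsilon)^2$. Letting $\epsilon\to0$ completes the proof of \eqref{eq:game}.

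\medskip\noindent\emph{Step 4: comparison with $C(\sigma)$.}
Taking $\rho$ uniform on $[\frac13,\frac23]$ gives $K(\sigma)\le C(\sigma)$. For the converse, consider any density with $Q(\rho)<\infty$, and an interval $J=[z,z+r]$. For $a\in[z-r,z+r]$, the interval $[a,a+r]$ lies in $3J$, so
\[
\int_0^1\rho(t)\,\sigma'(a+tr)^2\,dt\le Q(\rho)\,\langle\sigma'\rangle_{[a,a+r]}^2\le9\,Q(\rho)\,\langle\sigma'\rangle_{3J}^2 .
\]
We average this over $a$. For each fixed $t$, the point $a+tr$ ranges over an interval of length $2r$ which contains $J$. So the average of the left side is at least $\frac12\langle(\sigma')^2\rangle_J$. This gives $C(\sigma)^2\le18\,Q(\rho)$, and we take the infimum over $\rho$.
\end{proof}

\subsection{Constants for various activations}\label{app:table}

The values of $\theta$ in Table \ref{tab:constants} were found in Section \ref{sec:regular}. The infinite values of $K(\sigma)$ follow from Theorem \ref{thm:general}, since those activations are bounded. We now derive the finite values.

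\subsubsection*{Squared ReLU and exponential}

In these cases $\sigma'$ is convex, so every profile $g$ is convex. If $|t-\frac12|\le\epsilon$, then $g(t)$ is at most the average of $g$ over the interval of length $1-2\epsilon$ centered at $t$. This average is at most $1/(1-2\epsilon)$. Taking $\rho$ uniform on $[\frac12-\epsilon,\frac12+\epsilon]$ and letting $\epsilon\to0$ gives $K(\sigma)=1$.

\subsubsection*{Leaky ReLU}

Let $c=(1+\alpha)^2/(2(1+\alpha^2))\in[\frac12,1)$, and let $\rho$ be uniform on the interval of length $c$ centered at $\frac12$. Along any profile, $\sigma'$ equals $1$ on an interval of some length $s$ at one end of $[0,1]$, and equals $\alpha$ elsewhere. Let $P$ be the $\rho$-measure of that interval. To show $K(\sigma)^2\le1/c$, we need
\[
c\big(\alpha^2+(1-\alpha^2)P\big)\le\big(\alpha+(1-\alpha)s\big)^2 .
\]
This is clear if $P=0$. Otherwise $P\le\frac12+(s-\frac12)/c$, so the left side is at most
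\[
\tfrac14(1+\alpha)^2+(1-\alpha^2)\big(s-\tfrac12\big).
\]
This is the tangent line at $s=\frac12$ to the right side, which is convex, so the inequality holds.

Conversely, the average of $g_{-1,1}^2$ and $g_{1,-1}^2$ equals $1/c$ almost everywhere. So $Q(\rho)\ge1/c$ for every density, and $K(\sigma)^2=1/c$.

\subsubsection*{Softplus, ELU, and soft thresholding}

Here ELU is the function equal to $e^z-1$ for $z<0$ and to $z$ for $z\ge0$, and soft thresholding is $z-\clip_\lambda(z)$. All three activations are $\infty$-regular, so Theorem \ref{thm:main} gives $K(\sigma)\le\sqrt2$.

For softplus and ELU, the profiles $g_{-r,r}$ and $g_{r,-r}$ converge boundedly and almost everywhere, as $r\to\infty$, to the two ReLU profiles $g_{-1,1}$ and $g_{1,-1}$. For soft thresholding, these two profiles occur exactly, on a short interval centered at a kink. In each case $Q(\rho)\ge2$ for every density, so $K(\sigma)=\sqrt2$.

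\end{document}
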